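# Order Selection with Clumpy Gaussian Data: A Sharp Exponent for Spherical Exponential Power Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liang (2007) proposed exponential power mixtures to make model based clustering less sensitive to dependence. Their theory says that the Bayesian Information Criterion (BIC) eventually selects no fewer components than the truth. We determine how many more it can select. The $n$ observations are marginally standard Gaussian in a fixed dimension $p$ and form independent clumps of size $n^{o(1)}$. The component parameters range over a compact neighbourhood of the true value. Put $\kappa=p/(5p+8)$.

For each $\gamma<\kappa$, equicorrelated Gaussian clumps of a sufficiently large *fixed* size, with correlation at least $1-n^{-2/(5p+8)}$, make BIC with unrestricted order select at least $n^\gamma$ components with probability tending to one. For spherical components the exponent $\kappa$ cannot be exceeded, whatever the dependence inside the clumps. Gaussian mixtures select only $O((\log n)^p)$ components on the same data.

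For independent data, the unpenalised maximum likelihood estimator over all spherical exponential power mixtures has log-likelihood ratio $n^{\kappa+o_p(1)}$, at least $n^{\kappa-o_p(1)}$ components, and Hellinger error $n^{-(1-\kappa)/2+o_p(1)}$.

*Key words:* Exponential power mixtures, clumpy dependence, BIC, likelihood ratio, and analytic continuation.

*Short title:* Spurious exponential power components

## 1 Introduction

In model based clustering, the number of groups is usually estimated by the order of a fitted mixture. Correlation between observations distorts the histogram, and the fit may respond by adding components. Zhang and Liang (2007, 2010) observed this for Gaussian mixtures fitted to a single Gaussian population sampled in strongly correlated clumps. Their remedy was the exponential power distribution (EPD), whose shape parameter can absorb part of the distortion. Dang, Browne and McNicholas (2015) developed a larger family of such models.

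Theorem 2 of Zhang and Liang (2007) assumes a fixed upper bound on the order and a vanishing average correlation. Its conclusion about the selected order is one-sided. Two questions remain:

1. Can overestimation be excluded when the dependence is very sparse?
2. If the bound on the order is relaxed, how many spurious components can appear, and does the shape parameter reduce their number?

Earlier work suggests favourable answers. BIC is consistent for regular mixtures of bounded order under independence (Keribin, 2000). Nguyen and Nguyen (2025) weakened the regularity conditions by modifying the penalty, and Mendes (2026) obtained consistency at the BIC rate for a class of non-identifiable models under dependence. For smooth location mixtures and independent data, Gassiat and van Handel (2013) removed the bound on the order and showed that the minimal penalty is of order $\log\log n$. Even without a penalty, the maximum likelihood estimator of a univariate Gaussian location mixture has $O(\log n)$ components on subgaussian data (Polyanskiy and Wu, 2020). Under compactness conditions, Gaussian mixture fits also have Hellinger error $n^{-1/2}$ up to logarithms (Ghosal and van der Vaart, 2001).

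Our first goal is to show that EPD mixtures behave differently, even when the parameters are confined to an arbitrarily small neighbourhood of the true Gaussian. Components with shapes $2+\eta$ and $2-\eta$ have singularities of opposite signs at their centres. A bounded number of them can therefore form a narrow bump, which the likelihood places wherever the sample favours it. Fukumizu (2003) used many nearly orthogonal directions in a similar way to obtain likelihood ratios of order $\log n$ for neural networks. Here polynomially many bumps can be inserted at once, and highly correlated clumps of large bounded size make each bump worth more than its BIC penalty.

Our second goal is to find the exact exponent. The following calculation is a guide to the proofs. With $M$ bumps of weight $1/M$ and width $h\approx M^{-1/p}$, each bump is visible when $n(\eta/M)^2h^{p+4}\gtrsim1$. Because mixing weights are positive, the terms of order $\eta^2$ do not cancel. They cost about $n\eta^4$ in log-likelihood, against a gain of about $M$. Eliminating $\eta$ gives

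$$M\approx n^{\kappa},\qquad \kappa=\frac{p}{5p+8},$$

which is $n^{1/13}$ for univariate data. The main step in the upper bound is to prove that no spherical mixture, however many components it has, can avoid this cost. We do so by continuing the spherical means of the density around the origin of the complex plane. To our knowledge, neither a polynomial lower bound nor this exponent has appeared before.

Sections 2 and 3 define the models and the estimators. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Mixtures of exponential power distributions

The EPD with parameter $\theta=(\mu,\Sigma,\beta)$ has density

$$g(x|\theta)=\frac{\beta\,\Gamma(p/2)}{2\pi^{p/2}|\Sigma|^{1/2}\Gamma(p/\beta)}\exp\left[-\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{\beta/2}\right],\qquad x\in\mathbb R^p.$$

The standard Gaussian density $\phi$ corresponds to $(0,2I_p,2)$. Throughout, $p\ge1$ is fixed and $\theta$ belongs to

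$$\Theta=\{\theta:\ \|\mu\|\le b_1,\ \ \delta_1I_p\preceq\Sigma\preceq b_3I_p,\ \ \delta_2\le\beta\le b_2\},$$

where $b_1>0$, $0<\delta_1<2<b_3$ and $0<\delta_2<2<b_2$. These are the constraints of Zhang and Liang (2007, Section 6.2), taken closed, together with the upper bound on $\Sigma$ that their integrability condition (C2) requires.

A mixture of order $m$ is a density $f=\sum_{k=1}^m\pi_kg(\cdot|\theta_k)$ with $\pi_k\ge0$ and $\sum_k\pi_k=1$. We consider five models for the scatter matrices. The first four keep the names given by Zhang and Liang.

1. PSE: a common multiple of $I_p$.
2. PSV: component-specific multiples of $I_p$.
3. PDE: a common diagonal matrix.
4. PDV: component-specific diagonal matrices.
5. Unrestricted scatter matrices.

The shapes vary between components in all five models, and each model contains PSE. We call PSE and PSV the *spherical* models. When $p=1$, every model is spherical.

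## 3 Estimation

For a sample $x_1,\dots,x_n$, define the marginal log-likelihood ratio and the Hellinger error by

$$\ell(f)=\sum_{i=1}^n\log\frac{f(x_i)}{\phi(x_i)},\qquad H(f)^2=\int(\sqrt f-\sqrt\phi)^2.$$

Fix a model. Let $\hat f_m$ maximise $\ell$ over its mixtures of order $m$, and let $\dim(m)$ be the number of free parameters. We use only that $\dim(m)$ is a strictly increasing sequence of positive integers with $\dim(m)=O(m)$.

The BIC order $\hat m$ is any maximiser of

$$\ell(\hat f_m)-\tfrac12\dim(m)\log n,\qquad 1\le m\le m_{\max},\tag{3.1}$$

and $\hat f=\hat f_{\hat m}$. The bound $m_{\max}$ may be fixed, depend on $n$, or be infinite.

We write $\tilde f$ for any maximiser of $\ell$ over the mixtures of all finite orders. It exists by compactness and Carathéodory's theorem.

## 4 Theoretical properties

### 4.1 Identifiability

We first give a quantitative form of identifiability at the Gaussian which is uniform in the number of components. Let $\Delta(\beta)$ be the distance from $\beta$ to $\{2,4,6,\dots\}$, the set of shapes for which an EPD is smooth.

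**Proposition 1** *For every $\iota\in(0,1)$ there is a constant $C$ such that, for every probability measure $G$ on the spherical parameters in $\Theta$, the mixture $f=\int g(\cdot|\theta)\,dG(\theta)$ satisfies*

$$\int\Delta(\beta)^2\,dG\le C\,H(f)^{1-\iota}.$$

### 4.2 Asymptotics

We use two conditions on the dependence.

**(D1)** Each $x_i$ has density $\phi$. The indices are divided, non-randomly, into clumps of size at most $s=s_n$, where $\log s=o(\log n)$. Different clumps are mutually independent.

**(D2)** Condition (D1) holds, the sample is jointly Gaussian, and each clump has exactly $s$ members. Distinct members of a clump have cross-covariance $\rho I_p$, where $1-n^{-2\alpha}\le\rho\le1$ for a fixed $\alpha>0$.

Under (D1), the average pairwise correlation of any square integrable function of the observations is at most $(s-1)/(n-1)$ in absolute value. Hence conditions (C1)–(C3) of Zhang and Liang (2007) hold, with one true component.

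**Theorem 1** *Let $0<\gamma<\min(\kappa,p\alpha)$. There are constants $s_0$ and $c>0$, depending only on $p,\gamma,\alpha$ and $\Theta$, with the following property. Under (D2) with $s\ge s_0$, for each of the five models and every choice of $m_{\max}$,*

$$P\left(\hat m\ge c\min\{m_{\max},n^\gamma\}\right)\to1.$$

The next theorem shows that the exponent is sharp. Put

$$r_n=n^{-(1-\kappa)/2}=n^{-(2p+4)/(5p+8)}.$$

**Theorem 2** *Consider a spherical model.*

*(i) Under (D1), for every $\varepsilon>0$ and every choice of $m_{\max}$,*

$$P\left(\hat m\le n^{\kappa+\varepsilon},\ H(\hat f)\le n^{\varepsilon}r_n\right)\to1.$$

*(ii) Under (D2), if $\alpha\ge1/(5p+8)$, $s\to\infty$ and $m_{\max}=\infty$, then*

$$\hat m=n^{\kappa+o_p(1)},\qquad H(\hat f)=n^{o_p(1)}r_n.$$

The same exponent governs the unpenalised estimator under independence.

**Theorem 3** *Let the $x_i$ be independent with density $\phi$, and consider a spherical model. Then*

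$$\ell(\tilde f)=n^{\kappa+o_p(1)},\qquad H(\tilde f)=n^{o_p(1)}r_n.$$

*For every $\varepsilon>0$, the mixture $\tilde f$ has at least $n^{\kappa-\varepsilon}$ components with probability tending to one.*

For comparison, the moment matching argument of Ghosal and van der Vaart (2001) gives the following bound for Gaussian mixtures.

**Proposition 2** *Fix every shape at $2$ in any of the five models. If each $x_i$ has density $\phi$, then under arbitrary dependence and for every $m_{\max}$, $P(\hat m\le C(\log n)^p)\to1$ for some constant $C$.*

**Remark 4.1** Take $s\ge s_0$ and $m_{\max}>1/c$, both fixed. Theorem 1 gives $P(\hat m=1)\to0$, although the average correlation is $O(1/n)$. The inequality $\hat m\ge m_0$ of Zhang and Liang, where $m_0$ is the true order, therefore cannot be improved to an equality, even for clumps of bounded size.

**Remark 4.2** With $m_{\max}=\infty$, Theorem 1 and Proposition 2 apply to the same data. Freeing the shapes raises the selected order from at most a power of $\log n$ to a power of $n$. Thus no theorem under (C1)–(C3) can show that, with unrestricted order, EPD mixtures select no more components than Gaussian mixtures.

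## 5 Conclusion

For one Gaussian population observed in clumps of size $n^{o(1)}$, the worst-case order selected by BIC among spherical EPD mixtures is $n^{p/(5p+8)+o(1)}$. Clumps of bounded size come arbitrarily close to this exponent.

The results are asymptotic and the constants have not been optimised, so they do not contradict the finite-sample comparisons of Zhang and Liang. They concern the selected order and the fitted density, and not the partition obtained by assigning observations to components. For diagonal and unrestricted scatter with $p\ge2$ we have proved only the lower bound. We have not settled whether BIC is consistent for EPD mixtures under independence, or when $\rho$ stays away from one.

## Appendix: Proofs of the main theorems

Constants $c,C>0$ may change from line to line and do not depend on $n$, $s$ or the mixture. The symbol $L_n$ stands for a fixed power of $\log n$, which may also change. "With high probability" means with probability tending to one.

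Under (D1), the $l$-th members of the clumps form an independent sample from $\phi$, which we call the $l$-th *layer*. There are at most $s$ layers.

For a Borel set $A$ and an integrable function $U>0$, put

$$\ell_A(U)=\sum_{x_i\in A}\log\frac{U(x_i)}{\phi(x_i)}-n\int_A(U-\phi),\qquad H_A(U)^2=\int_A(\sqrt U-\sqrt\phi)^2.$$

Then $\ell(f)=\ell_A(f)+\ell_{A^c}(f)$ for every mixture $f$. Let $B=\{x:\|x\|\le b_1+1\}$.

**Lemma A.1** *Under (D1), the following hold with high probability.*

*(i) $\ell(f)\le Csm\log n$ for all $m\ge1$ and all mixtures $f$ of order $m$.*

*(ii) $\ell_{B^c}(f)\le sL_n-nH_{B^c}(f)^2/2$ for all spherical mixtures $f$.*

**Proof.** For one observation $x$,

$$E\exp\left\{\tfrac12 1_A(x)\log\frac{U(x)}{\phi(x)}\right\}=1+\tfrac12\int_A(U-\phi)-\tfrac12H_A(U)^2.$$

Use $1+t\le e^t$, independence within each layer, and Hölder's inequality across layers. This gives

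$$E\exp\left[\{\ell_A(U)+nH_A(U)^2\}/(2s)\right]\le1.$$

Suppose that a class of densities admits a list of at most $e^{Q}$ functions $U$ such that each member $f$ has some $U\ge f$ on $A$ with $\int_A(U-f)\le1/n$. For such a pair, $\ell_A(f)\le\ell_A(U)+1$ and $H_A(f)^2\le2H_A(U)^2+2/n$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ the whole class satisfies

$$\ell_A(f)\le2s(Q+t)+2-nH_A(f)^2/2.\tag{A.1}$$

The components are Hölder continuous in $\theta$ in the supremum norm, and have the common envelope $C\exp(-c\|x\|^{\delta_2})$. For mixtures of order $m$, rounding the parameters therefore gives $Q\le Cm\log n$ with $A=\mathbb R^p$. Take $t=m\log n$ and sum the failure probabilities over $m$. This proves (i).

For (ii), use the envelope outside radius $R=(\log n)^{2/\delta_2}$. Around each point with $b_1+1\le\|x\|\le R$, every spherical component extends holomorphically, with a uniform bound, to a complex ball of radius $cR^{-b_2}$. So does every mixture. Cover this region by $L_n$ sufficiently small cubes. On each cube, a Taylor polynomial of degree $O(\log n)$ with rounded coefficients approximates the mixture to within $n^{-2}$. Hence $Q\le L_n$, and (A.1) with $t=\log n$ proves (ii). ∎

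**Lemma A.2** *Assume (D2), with $s=1$ allowed, and let $0<\gamma<\min(\kappa,p\alpha)$. There are constants $a,C_0>0$, depending only on $p,\gamma,\alpha$, with the following property. For any integers $M=M_n\in[1,n^\gamma]$, with high probability some PSE mixture $f$ of order at most $C_0M$ satisfies*

$$\ell(f)\ge\tfrac12\,asM\log n.$$

**Proof.** Let $N=n/s$ be the number of clumps. For a small $\iota>0$, set

$$\tau=n^{-\iota},\qquad h=n^{-\gamma/p-3\iota},\qquad R=n^{\iota}h,\qquad \eta=(M/n)^{1/4}n^{-\iota}.$$

Since $\gamma<\kappa$ and $\gamma<p\alpha$, we can fix $\iota<1/(10p)$ so that

$$n^{1/2-3\gamma/2-2\iota}h^{p+4}\ge n^{\iota},\qquad n^{-2\alpha+p\iota}h^{-2-2\iota}\to0.\tag{A.2}$$

Note that $\eta\le n^{-1/5}$, because $\kappa<1/5$. Fix an integer $J\ge4/\iota$, and put $a=\iota/10$ and $v=a\log n$.

*Step 1: a narrow bump.* Let $k_\beta=g(\cdot|0,2(1-\tau^2)I_p,\beta)$. With $e_1$ the first unit vector, define

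$$d_1=\frac{k_{2+\eta}-k_{2-\eta}}{2\eta},\qquad d_2=\frac{k_{2+\eta}+k_{2-\eta}-2k_2}{2\eta^2},$$

$$D(x)=2^{-J}\sum_{l=0}^J(-1)^l\binom Jl d_1(x-lhe_1).$$

All three functions integrate to zero. Their absolute integrals outside radius $(\log n)/2$ are smaller than any power of $1/n$.

Up to constant factors, $d_1$ and $d_2$ are averages of $\partial_\beta k_\beta$ and $\partial_\beta^2k_\beta$ over $|\beta-2|\le\eta$. Since $\eta L_n\to0$, differentiation gives

$$|d_1|+|d_2|\le L_n\phi,\qquad \|\nabla^Jd_1(x)\|\le L_n(1+\|x\|^{-J})\phi(x)\qquad(0<\|x\|\le2\log n).\tag{A.3}$$

It also gives $\|\nabla^j\{d_1(x)-d_1(0)\}\|\le C_j\|x\|^{2-\iota-j}$ for $j\ge0$ and $0<\|x\|\le2$. Apply this bound term by term when $\|x\|\le2Jh$, and through the $J$-th derivative otherwise. We obtain

$$|D|\le Ch^{2-\iota},\qquad\|\nabla D\|\le Ch^{1-\iota}\qquad(\|x\|\le1).\tag{A.4}$$

Expanding at the origin gives, uniformly for bounded $x$,

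$$d_1(hx)=P_n(x)-\tfrac12\phi(0)h^2\|x\|^2\log\|x\|+o(h^2),$$

where $P_n$ is a quadratic polynomial. The $J$-th difference annihilates $P_n$. It does not annihilate $\|x\|^2\log\|x\|$, because the $J$-th derivative of $t^2\log t$ has a constant strict sign for $t>0$. Therefore

$$\int_{\|x\|\le R/2}D^2\ge ch^{p+4}.\tag{A.5}$$

*Step 2: placing $M$ bumps in a mixture.* Let $\mathcal Y$ consist of the points of the grid $5R\,\mathbb Z^p$ with norm at most $\tau$. Its size is of order $n^{\gamma+p\iota}$. For $|t|\le1$,

$$k_2+t\eta d_1+\eta^2d_2=\tfrac{1+t}2k_{2+\eta}+\tfrac{1-t}2k_{2-\eta}.$$

Hence, for $y\in\mathcal Y$ and $0<t<1$,

$$f_y(x)=2^{-J}\sum_{l=0}^J\binom Jl\{k_2+(-1)^lt\eta d_1+\eta^2d_2\}(x-y-lhe_1)$$

is a mixture of order $2(J+1)$. Given a set $Y\subset\mathcal Y$ of size $M$, let $\nu$ be the distribution of the centres in $M^{-1}\sum_{y\in Y}f_y$. It is supported within radius $2\tau$.

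Let $z_q$ and $\omega_q>0$ be the nodes and weights of the product Gauss–Hermite rule for $\phi$ with $(J+1)^p$ points. Let $\lambda_q$ be the associated product Lagrange polynomials. For a sufficiently small constant $\omega>0$, the numbers

$$\pi_q=\omega_q-\omega\int\lambda_q(\mu/\tau)\,d\nu(\mu)$$

are positive for every $Y$. The measure $\bar\nu=\omega\nu+\sum_q\pi_q\delta_{\tau z_q}$ has the same moments of degrees $0,\dots,J$ as $N(0,\tau^2I_p)$. In particular, for large $n$,

$$f=\frac\omega M\sum_{y\in Y}f_y+\sum_q\pi_qk_2(\cdot-\tau z_q)$$

is a PSE mixture with parameters in $\Theta$. Its order is $2(J+1)M+(J+1)^p\le C_0M$.

The convolution of $k_2$ with $N(0,\tau^2I_p)$ is $\phi$. Taylor expansion of $k_2(x-\mu)$ in $\mu$ therefore shows that $|k_2*\bar\nu-\phi|\le\tau^{J+1}L_n\phi$ on $\|x\|\le\log n$.

Let $0\le\chi\le1$ be smooth, equal to one within radius $1/2$ and to zero outside radius $1$. Put

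$$w_y(x)=A\,\chi\!\left(\frac{x-y}R\right)\frac{D(x-y)}{\phi(x)},\qquad A=\frac{\omega t\eta}M.$$

The $w_y$ have disjoint supports, and $|w_y|\le Cn^{-1/5}$. By (A.3) and $(h/R)^J\le n^{-4}$, the part of $D(x-y)$ removed by the cut-off is $O(n^{-3})\phi(x)$ on $\|x\|\le\log n$. Consequently $\int w_y\phi=O(n^{-3})$, and on $\|x\|\le\log n$, uniformly in $Y$,

$$\frac f\phi=1+\sum_{y\in Y}w_y+u,\qquad u=\omega\eta^2\frac{d_2*\nu}\phi+O(n^{-3}).\tag{A.6}$$

By (A.2) and (A.5), $N\int w_y^2\phi$ would exceed $n^{\iota/2}$ at $t=1$. Also $\phi=\phi(0)(1+o(1))$ on all the supports. We can thus choose a non-random $t\in(0,1)$ such that

$$N\int w_y^2\phi=v(1+o(1))\quad\text{uniformly in }y.\tag{A.7}$$

*Step 3: choosing the positions.* Write $x_{j1},\dots,x_{js}$ for the $j$-th clump, and let

$$\zeta_{yj}=\frac1s\sum_{l=1}^s(w_y-2w_y^2)(x_{jl}).$$

Expand $w_y$ in Hermite polynomials and use $1-\rho^k\le k(1-\rho)$. Together with (A.4), this gives

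$$E\{w_y(x_{jl})-w_y(x_{j1})\}^2\le2(1-\rho)\int\|\nabla w_y\|^2\phi\le Cn^{-2\alpha}A^2h^{2-2\iota}R^p.$$

By (A.2) and (A.5), the right side is $o(\int w_y^2\phi)$. It follows from (A.7) that

$$NE\zeta_{yj}=-2v(1+o(1)),\qquad NE\zeta_{yj}^2=v(1+o(1)).\tag{A.8}$$

Let $B_y$ be the ball of radius $2R$ about $y$. These balls are disjoint. Since $n^{-\alpha}\le Rn^{-\iota}$ for large $n$, the probability that some clump has diameter above $R$ is smaller than any power of $1/n$. Off this event,

$$\sum_j\zeta_{yj}=T_y:=\sum_{j:\,x_{j1}\in B_y}\zeta_{yj}.$$

Condition on which ball, if any, contains each $x_{j1}$. Because $NR^p\ge n^{1/2}$, with high probability all the counts are $NP(x_{11}\in B_y)(1+o(1))$. The $T_y$ are conditionally independent. Each is a sum of independent terms bounded by $Cn^{-1/5}$, and by (A.8) it has mean $-2v(1+o(1))$ and variance $v(1+o(1))$.

Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem bounds the conditional probability of $T_y\ge v$ from below by

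$$1-\Phi\{(3+o(1))\sqrt v\}-Cn^{-1/5}\ge n^{-5a}=n^{-\iota/2}.$$

There are at least $cn^{\gamma+\iota}$ candidates $y$. By Chebyshev's inequality, with high probability at least $M$ of them have $T_y\ge v$. Let $Y$ consist of $M$ such points.

*Step 4: the likelihood.* With high probability all observations have norm at most $\log n$. The measure $\nu$ is supported on a non-random set of at most $n$ points $\mu$. For each of them, the function $1\{\|x\|\le\log n\}d_2(x-\mu)/\phi(x)$ is bounded by $L_n$ and has mean $O(n^{-3})$. Apply Hoeffding's inequality in each layer and take a union bound. With high probability, uniformly in $Y$,

$$\Big|\sum_iu(x_i)\Big|\le\eta^2s\sqrt n\,L_n+o(1)=o(M),\qquad\sum_iu(x_i)^2\le n\eta^4L_n+o(1)=o(M).$$

Finally, $\log(1+z+u)\ge z-2z^2+u-2u^2$ when $|z+u|\le1/2$. Hence (A.6) gives

$$\ell(f)\ge s\sum_{y\in Y}T_y-o(M)\ge asM\log n-o(M).\qquad∎$$

**Proof of Proposition 1.** Write a spherical component as $g(x)=g_0\exp(-\lambda\|x-\mu\|^\beta)$. Both $g_0$ and $\lambda$ range over compact subsets of $(0,\infty)$. Let $(q)_l=q(q+1)\cdots(q+l-1)$.

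For $z>4b_1^2$ and $q\ge0$, the mean of $\|x-\mu\|^{2q}$ over the sphere $\|x\|^2=z$ is

$$S_q(z)=\sum_{l\ge0}c_l(q)\|\mu\|^{2l}z^{q-l},\qquad c_l(q)=\frac{(-q)_l(1-p/2-q)_l}{(p/2)_l\,l!}.\tag{A.9}$$

To see this, average over the direction of $\mu$ instead of that of $x$. Pizzetti's formula expresses this average as the operator $\sum_l\|\mu\|^{2l}(\nabla\cdot\nabla)^l/\{4^l\,l!\,(p/2)_l\}$ applied to $\|x\|^{2q}$. The Laplacian of $\|x\|^{2q}$ is $4q(q+p/2-1)\|x\|^{2q-2}$, and (A.9) follows.

The function $S_q(z)$ is also an average of products $z^q(1-\xi/\sqrt z)^q(1-\bar\xi/\sqrt z)^q$ over complex numbers $\xi$ with $|\xi|=\|\mu\|$. It is therefore holomorphic in $t=\log z$ on the half-plane $\operatorname{Re}t>\log(4b_1^2)$. There (A.9) remains valid and $|S_q(z)|\le(4|z|)^q$. All complex arguments below are understood through $t$.

The spherical mean of $g$ is

$$\bar g(z)=g_0\sum_{j\ge0}\frac{(-\lambda)^j}{j!}S_{j\beta/2}(z).$$

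Thus the spherical mean $F(z)$ of $f-\phi$ is holomorphic in $t$ on the same half-plane. It is bounded on compact sets, uniformly in $G$. Write $H=H(f)$.

*Step 1: continuation.* Take a closed disc of large radius $T$ inside the half-plane, with real centre $\log z_0$. On its real diameter,

$$\int|F(e^t)|\,dt\le C\|f-\phi\|_1\le CH.$$

All derivatives of $F(e^t)$ are uniformly bounded there, by Cauchy's estimates. Interpolation between the $L^1$ norm and the $k$-th derivative gives $|F|\le CH^{k/(k+1)}$ on the diameter, for any fixed $k$.

Now apply the two-constants theorem in each half-disc (Ransford, 1995). It says that if $|F|\le\epsilon$ on the diameter and $|F|\le C$ on the arc, then $|F|\le\epsilon^{\varpi}C^{1-\varpi}$ at an interior point, where $\varpi$ is the harmonic measure of the diameter. Within distance $4\pi$ of the centre, $\varpi\ge1-O(1/T)$. Fixing $T$ and $k$ large enough, we obtain

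$$|F(z_0e^{i\vartheta})|\le CH^{1-\iota},\qquad|\vartheta|\le4\pi.\tag{A.10}$$

*Step 2: non-integer shapes.* For a positive integer $k$, to be chosen afresh, let

$$E(q)=\frac{\sin^2(2\pi q)}{(q+1)_k(q+p/2)_k}.$$

The zeros of the denominator are at most double and lie at integers or half-integers. Hence $E$ is entire, of exponential type $4\pi$, and both integrable and square integrable on the real line. By the Paley–Wiener theorem, $E(q)=\int_{-4\pi}^{4\pi}e^{iq\vartheta}W(\vartheta)\,d\vartheta$ for a bounded function $W$.

Define the linear functional

$$\Lambda F=\int_{-4\pi}^{4\pi}F(z_0e^{i\vartheta})W(\vartheta)\,d\vartheta.$$

It sends $z^q$ to $E(q)z_0^q$. It therefore annihilates every entire function of $z$, including the spherical mean of $\phi$.

From the definitions, $E(q-l)c_l(q)=E(q)c_l(q+k)$. Applying $\Lambda$ to (A.9) term by term gives

$$\Lambda S_q=E(q)z_0^{-k}S_{q+k}(z_0).$$

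With $q=\beta/2$, it follows that

$$-\Lambda\bar g=g_0z_0^{-k}\sum_{j\ge1}\frac{(-1)^{j-1}\lambda^j}{j!}E(jq)S_{jq+k}(z_0).\tag{A.11}$$

For $j\ge2$,

$$0\le E(jq)\le j^2E(q)\frac{(q+1)_k}{(2q+1)_k},\qquad 0<S_{jq+k}(z_0)\le(4z_0)^{(j-1)q}S_{q+k}(z_0).$$

The ratio $(q+1)_k/(2q+1)_k$ tends to zero as $k\to\infty$, uniformly for $q\in[\delta_2/2,b_2/2]$. Fix $k$ so large that the terms with $j\ge2$ in (A.11) total at most half of the first term in absolute value. Then $-\Lambda\bar g\ge c\sin^2(\pi\beta)$ for every component. Integrating over $G$ and using (A.10),

$$\int\sin^2(\pi\beta)\,dG\le CH^{1-\iota}.\tag{A.12}$$

*Step 3: odd shapes.* Let

$$\Lambda'F=F(z_0e^{2\pi i})+F(z_0e^{-2\pi i})-2F(z_0).$$

This functional also annihilates entire functions of $z$. By (A.9), $S_q(z_0e^{\pm2\pi i})=e^{\pm2\pi iq}S_q(z_0)$. Hence $\Lambda'\bar g$ is the mean over $\|x\|^2=z_0$ of

$$2g_0\{\operatorname{Re}\exp(-Ve^{i\pi\beta})-e^{-V}\},\qquad V=\lambda\|x-\mu\|^\beta.$$

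Here $V$ stays in a compact subset of $(0,\infty)$.

The function $\vartheta\mapsto\operatorname{Re}\exp(-Ve^{i\vartheta})$ is symmetric about each multiple of $\pi$. It equals $e^{-V}$ at even multiples and $e^{V}$ at odd multiples. Let $\mathcal O$ be the set of shapes within $1/2$ of an odd integer. Then

$$\Lambda'\bar g\ge c\,1\{\beta\in\mathcal O\}-C\sin^2(\pi\beta).$$

By (A.10) and (A.12), $G(\beta\in\mathcal O)\le CH^{1-\iota}$. The proposition follows, because $\Delta(\beta)^2\le C[\sin^2(\pi\beta)+1\{\beta\in\mathcal O\}]$ on $[\delta_2,b_2]$. ∎

**Lemma A.3** *Assume (D1) and let $\varepsilon>0$. With high probability, every spherical mixture $f$ satisfies*

$$\ell(f)\le n^\kappa\left\{n^\varepsilon(Z+\sqrt Z)-Z^2/2\right\},\qquad Z=\frac{\max\{H(f),n^{-1/2}\}}{r_n}.$$

**Proof.** Let $\mathbb G(f)$ be the sum $\sum_i1_B(x_i)\log(f/\phi)(x_i)$ minus its expectation. Since $\log y\le2(\sqrt y-1)$, we have $\ell_B(f)\le\mathbb G(f)-nH_B(f)^2$. By Lemma A.1(ii), with high probability

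$$\ell(f)\le\mathbb G(f)+sL_n-nH(f)^2/2.\tag{A.13}$$

We bound $\mathbb G$ over $\{f:H(f)\le\delta\}$ for $n^{-1/2}\le\delta\le4$, one layer at a time. On $B$, the ratio $f/\phi$ lies in a fixed compact subset of $(0,\infty)$, where the logarithm is Lipschitz. By symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum for one layer is at most

$$C\,E\sup_{H(f)\le\delta}|\mathbb S(f/\phi-1)|,\qquad\mathbb S(U)=\sum_i\epsilon_i1_B(x_i)U(x_i).$$

The sum runs over the layer, and the $\epsilon_i$ are independent random signs.

Let $\chi_0$ be smooth, equal to one on $B$, and supported in the interior of a fixed cube. Put $U_\theta=\chi_0\{g(\cdot|\theta)/\phi-1\}$ and $U_f=\int U_\theta\,dG$, where $G$ is the mixing distribution of $f$. Expand these functions in Fourier series on the cube. Split each series as $U=U^{\le}+U^{>}$ at frequency $K=n^{1/(5p+8)}$, so that $K^p=n^\kappa$.

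*Low frequencies.* We have $\|U_f\|_2\le C\delta$, and there are $O(K^p)$ low frequencies. The Cauchy–Schwarz inequality gives

$$E\sup_{H(f)\le\delta}|\mathbb S(U_f^{\le})|\le C\sqrt n\,K^{p/2}\delta.\tag{A.14}$$

*High frequencies.* Fix a small $\iota<\delta_2/2$ and put $t_\beta=\min(\beta,2)-\iota$. In $g_0\exp(-\lambda\|x-\mu\|^\beta)$, replace the exponent $\beta$ by a nearest positive even integer. The result is smooth, uniformly in $\theta$.

By differentiation in $\beta$, the $j$-th derivatives of the resulting difference are bounded on the cube by $C_j\Delta(\beta)\|x-\mu\|^{t_\beta-j}$, for $j\ge0$. To estimate a Fourier coefficient of frequency $\xi\ne0$, cut this difference smoothly at distance $1/\|\xi\|$ from $\mu$. Bound the inner part directly and integrate the outer part by parts. For every fixed $j$, this gives

$$|\hat U_\theta(\xi)|\le C\Delta(\beta)\|\xi\|^{-p-t_\beta}+C_j\|\xi\|^{-j}.$$

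Let $a_\theta=n^{-1}+\Delta(\beta)K^{-t_\beta}$. Summing over $\|\xi\|>K$, with $j$ large, yields

$$\|U_\theta^>\|_\infty\le Ca_\theta,\qquad\|U_\theta^>\|_2\le Ca_\theta K^{-p/2}.$$

The map $\theta\mapsto U_\theta^>/a_\theta$ is Hölder continuous in the supremum norm, with constant $n^{O(1)}$. Its image therefore has a $1/n$-net of size $n^{O(1)}$. Bernstein's inequality on this net gives

$$E\sup_\theta|\mathbb S(U_\theta^>)|/a_\theta\le C\sqrt n\,K^{-p/2}\log n.\tag{A.15}$$

If $\Delta(\beta)\le\iota$, then $t_\beta\ge2-2\iota$. Otherwise $\Delta(\beta)\le\Delta(\beta)^2/\iota$. For $H(f)\le\delta$, Proposition 1 and the Cauchy–Schwarz inequality thus give

$$\int a_\theta\,dG\le n^{-1}+C\delta^{(1-\iota)/2}K^{-2+2\iota}+C\delta^{1-\iota}.\tag{A.16}$$

Since $\mathbb S$ is linear, the product of the bounds (A.15) and (A.16) controls $E\sup_{H(f)\le\delta}|\mathbb S(U_f^>)|$.

*Combining the bounds.* The choice of $K$ gives

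$$\sqrt n\,K^{p/2}r_n=\sqrt n\,K^{-2-p/2}r_n^{1/2}=nr_n^2=n^\kappa.$$

Add the low and high frequency bounds over the layers, and take $\iota$ small relative to $\varepsilon$. For large $n$,

$$E\sup_{H(f)\le\delta}|\mathbb G(f)|\le n^{\kappa+\varepsilon/2}\left\{\delta/r_n+(\delta/r_n)^{1/2}\right\}.$$

Apply Markov's inequality at the $O(\log n)$ values $\delta=2^jn^{-1/2}$ and substitute in (A.13). The term $sL_n$, and the constant lost in replacing $H(f)$ by $Zr_n$, are absorbed because $n^\kappa Z\ge n^{\kappa/2}$. ∎

Since $\varepsilon$ is arbitrary, Lemma A.3 has three consequences. For every sufficiently small $\varepsilon>0$, with high probability all spherical mixtures satisfy

$$\ell(f)\le n^{\kappa+\varepsilon},\tag{A.17}$$

$$\ell(f)\ge0\ \Longrightarrow\ H(f)\le n^\varepsilon r_n,\tag{A.18}$$

$$\ell(f)\ge n^{\kappa-\varepsilon}\ \Longrightarrow\ H(f)\ge n^{-3\varepsilon}r_n.\tag{A.19}$$

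**Proof of Theorem 1.** Put $M=\lfloor\min\{m_{\max},n^\gamma\}/C_0\rfloor$. If $M=0$, the assertion holds with any $c\le1/C_0$. Otherwise the mixture of Lemma A.2 is a competitor in (3.1), and its penalty is at most $CM\log n$. For $s\ge s_0=4C/a$, with high probability

$$\ell(\hat f)\ge(as/2-C)M\log n\ge\tfrac14asM\log n.\tag{A.20}$$

Lemma A.1(i) gives $\ell(\hat f)\le Cs\hat m\log n$. Hence $\hat m\ge cM$, as required. ∎

**Proof of Theorem 2.** The model of order one contains $\phi$, so (3.1) implies

$$0\le\tfrac12(\hat m-1)\log n\le\ell(\hat f).$$

Part (i) now follows from (A.17) and (A.18).

In part (ii) we have $p\alpha\ge\kappa$, and $s$ eventually exceeds $s_0$ for each fixed $\gamma<\kappa$. Theorem 1 supplies the lower bound on $\hat m$. By (A.20), $\ell(\hat f)\ge n^{\kappa-\varepsilon}$ with high probability for every $\varepsilon>0$. The lower bound on $H(\hat f)$ then follows from (A.19). ∎

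**Proof of Theorem 3.** Independent data satisfy (D2) with $s=1$ and any $\alpha$. By Lemma A.2, $\ell(\tilde f)\ge n^{\kappa-\varepsilon}$ with high probability for every $\varepsilon>0$. The assertions about $\ell(\tilde f)$ and $H(\tilde f)$ follow from (A.17)–(A.19). The bound on the number of components follows from Lemma A.1(i). ∎

**Proof of Proposition 2.** By a union bound, with high probability all observations lie within radius $R=C\sqrt{\log n}$. On this ball every Gaussian component is at least $n^{-C}$. Each component is also entire, and bounded by $n^C$ on the complex ball of radius $2R$. Its Taylor polynomial of degree $k$ therefore has error at most $n^C2^{-k}$ within radius $R$.

By Carathéodory's theorem, the Taylor polynomial of any mixture equals that of a mixture of at most $m_1=\binom{k+p}p+1$ of its own components. The smaller mixture belongs to the same model. Take $k=\lceil C'\log n\rceil$ with $C'$ large. The two mixtures then agree at every observation to within a factor $1\pm1/n$, so their log-likelihoods differ by at most $2$. When $\log n>4$, no order above $m_1=O((\log n)^p)$ can maximise (3.1). ∎
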